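# Noise Tails Determine the Cost of Adversarial Contamination: Minimax Rates and a Consistency Dichotomy under Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear regression in which an adversary sees the design and shifts a fraction $\epsilon$ of the responses, after which i.i.d. noise of unknown law is added. For noise of scale $\sigma$ with tails bounded by $e^{-W}$, and with $d=s\log(ep/s)$, we show that the minimax error is of order
$$
\sigma\sqrt{\frac dn}+\sigma\epsilon\left(\int_1^\infty\frac{\min\{W(x),\log(e+n\epsilon^2/d)\}}{x^2}\,dx\right)^{-1}.
$$
This holds for every doubling $W$, and for every $W$ when $\epsilon$ is not too small. For designs with bounded marginal densities and any fixed $\epsilon\in(0,1/2)$, consistent estimation is therefore possible exactly when $\int_1^\infty W(x)x^{-2}dx=\infty$. For $\epsilon$ below a constant, a polynomial-time hard thresholding algorithm attains the rate within a factor $\sqrt{\log(e/\epsilon)}$ on the second term, without knowing $W$ or $\epsilon$. The main tool is a quantitative form of Levinson's uncertainty principle.

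## 1 Introduction

A manipulated quantity is often measured by the same noisy instrument as an honest one. A standard model for this situation is
$$
Y=X\beta^*+\sqrt n\,\theta^*+\xi,\qquad \|\beta^*\|_0\le s,\quad \|\theta^*\|_0\le o, \tag{1.1}
$$
with design $X\in\mathbb R^{n\times p}$. We let an adversary choose the support and values of $\theta^*$ with full knowledge of $X$, $\beta^*$ and the noise law, but without seeing the realized noise. The statistician does not know the noise law. Throughout, $s,o\ge1$ and
$$
\epsilon=o/n,\qquad d=s\log(ep/s).
$$

Liu and Yang (2026) analyze (1.1) under sub-Gaussian noise and obtain the error $\sigma(\sqrt{s\log p/n}+\epsilon\log n)$. Their lower bound has the contamination term $\sigma\epsilon$, and is proved in a larger model where observations can be replaced. They leave the logarithmic gap open, and they separately relate contamination to heavy-tailed noise. We determine the minimax rate in (1.1) and find that these two topics are linked: the correct logarithmic factor lies in the denominator, and it is a functional of the noise tails.

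### 1.1 Literature review

**Adversarial contamination.** Penalized estimators for (1.1) were developed by She and Owen (2011), Dalalyan and Thompson (2019), Sasai and Fujisawa (2020), and Minsker, Ndaoud and Wang (2024). The resulting bounds have a contamination term of order at least $\sigma\epsilon$. That order is unavoidable when outliers can overwrite the noise (Chen, Gao and Ren, 2018; Gao, 2020).

Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtain $\sigma\epsilon/\sqrt{\log(e+n\epsilon^2/p)}$ for Gaussian noise and design when randomly located responses are replaced. Their gain comes from high-leverage points, which our adversary is free to target. Their lower bound $\sigma\epsilon$ for additive outliers concerns a model that includes replacement.

**Mean shifts and Fourier methods.** For a Gaussian location parameter, Kotekal and Gao (2024) prove that mean shifts cost only $\sigma\epsilon/\sqrt{\log(e+n\epsilon^2)}$. Diakonikolas, Iakovidis, Kane and Pittas (2025) give an efficient multivariate estimator. Diakonikolas, Iakovidis, Kane and Liu (2026) treat general known noise laws, and observe that band-limited noise prevents consistency. These works use knowledge of the noise law, at least up to scale.

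Chambers and Heathcote (1981) estimated slopes through the characteristic function of the residuals. Gassiat, Le Corff and Lehéricy (2022) use light tails of a signal, together with analytic continuation, to deconvolve unknown noise.

### 1.2 Motivation and inspiration

Regression theory usually assumes a tail bound on the noise and nothing about its Fourier transform. This raises the following questions.

> *Does a tail bound alone allow $\beta^*$ to be recovered under a constant fraction of adversarial shifts? If so, which tails suffice, and what is the optimal rate?*

The link is the uncertainty principle. Levinson (1940) showed that a measure with sufficiently fast decay cannot have a gap in its spectrum. Ingham (1934) constructed band-limited functions with essentially any slower decay; see Koosis (1988) for this theory. We need finite-accuracy versions of both facts that match up to constants, and we prove them by adapting the classical arguments.

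### 1.3 Main contributions

A *tail profile* is a nondecreasing $W:[1,\infty)\to[1,\infty]$ with $W(x)\ge W_0(x):=1+\log x$. Define
$$
\mathcal F(W,\sigma)=\{F:\ \mathbf P_F(|\xi_1|>\sigma x)\le e^{-W(x)}\text{ for all }x\ge1\},\qquad
\Lambda_W(L)=\int_1^\infty\frac{W(x)\wedge L}{x^2}\,dx .
$$
No symmetry, density or moment is assumed. For $a,L\ge1$ we have $1\le\Lambda_W(L)\le L$ and $\Lambda_W(L)\le\Lambda_W(aL)\le a\Lambda_W(L)$. We call $W$ *doubling* if $W(1)\le D$ and $W(2x)\le DW(x)$ for some constant $D$.

- **Minimax rate.** The contamination term is $\sigma\epsilon/\Lambda_W(\log(e+n\epsilon^2/d))$, with upper and lower bounds matching up to constants (Corollary 1 and Table 1).
- **Consistency dichotomy.** At every fixed $\epsilon\in(0,1/2)$, consistency holds if and only if $\int_1^\infty W(x)x^{-2}dx$ diverges (Corollary 2).
- **Noise adaptivity in polynomial time.** One thresholding algorithm adapts to $W$ and $\epsilon$. It is rate-optimal for every $W$ when $\epsilon$ is a small constant (Theorem 2).

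**Table 1.** The minimax contamination term, with $L=\log(e+n\epsilon^2/d)$.

| Growth of $W(x)$ | Example | Contamination term | Consistent at fixed $\epsilon$ |
|---|---|---|---|
| $W\equiv\infty$ | bounded noise | $\sigma\epsilon/L$ | yes |
| $x^a$, $a>1$ | sub-Gaussian ($a=2$) | $\sigma\epsilon/L^{1-1/a}$ | yes |
| $x$ | sub-exponential | $\sigma\epsilon/\log(eL)$ | yes |
| $x/\log x$ | | $\sigma\epsilon/\log\log(e^eL)$ | yes |
| $x/\log^2x$; $x^a$, $a<1$; $\log x$ | polynomial tails | $\sigma\epsilon$ | no |

*Note:* The lower bound in the first row requires $\epsilon\ge(d/n)^{a_0}$ for a fixed $a_0<1/2$.

### 1.4 Organization of the paper

Section 2 gives the algorithm, Section 3 the guarantees and lower bounds, and Section 4 a discussion. All proofs are in the appendices.

**Notation.** $X_i$ is the $i$th row of $X$, $\|\cdot\|$ is the Euclidean norm, $S^*=\operatorname{supp}(\beta^*)$, and $\operatorname{sinc}z=\sin(z)/z$. The characteristic function of $\xi_1$ is $\varphi$. For $\varrho\in(0,1)$ put $d_\varrho=d+\log(1/\varrho)$, and let $\bar\epsilon=\epsilon\sqrt{\log(e/\epsilon)}$. Unless stated otherwise, $c,C>0$ depend only on the design constant $M$ of Assumption 1 and may change from line to line.

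## 2 Two-stage Frequency-Doubling Algorithm

We first symmetrize the noise. For $i\le m=\lfloor n/2\rfloor$, set $y_i=Y_{2i}-Y_{2i-1}$ and $Z_i=X_{2i}-X_{2i-1}$. Then
$$
y_i=Z_i\beta^*+\gamma_i+\zeta_i ,
$$
where $O=\operatorname{supp}(\gamma)$ has at most $3\epsilon m$ elements and the $\zeta_i$ are i.i.d. with characteristic function $|\varphi|^2$. Write $r_i(b)=y_i-Z_ib$.

The inputs are $s,\sigma,\varrho$ and $M$. The tuning constants $K,b_0,\rho,c_0,C_1,C_2,C_3$ depend only on $M$ and are fixed in Appendix B. The operator $H$ keeps the $Ks$ entries of largest modulus. The set $\mathcal B$ consists of the $3Ks$-sparse vectors of norm at most one.

### 2.1 The first stage: an initial estimate

We solve a linear program and threshold its solution:
$$
\hat\beta_{-1}=H(\hat b),\qquad \hat b\in\arg\min_b\Big\{\frac1m\sum_i|r_i(b)|+\frac{b_0}{4\sqrt s}\|b\|_1\Big\}.
$$
This locates $\beta^*$ within $C\sigma$.

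### 2.2 The second stage: iteration at increasing frequencies

Define
$$
\psi(x)=\int_1^2\frac{\sin ux}{u}\,du,\qquad \kappa(T)=\int_1^2|\varphi(Tu)|^2du .
$$
The mean score at frequency $T$ is
$$
g(x):=\mathbf E\,\psi(x+T\zeta_1)=\int_1^2|\varphi(Tu)|^2\frac{\sin ux}{u}\,du .
$$
With $\kappa=\kappa(T)$, it satisfies
$$
g(0)=0,\quad g'(0)=\kappa,\quad |g|\le\kappa,\quad |g'|\le\kappa,\quad |g''|\le2\kappa. \tag{2.1}
$$
A small regression error $\Delta$ moves the mean score by about $\kappa T\|\Delta\|$, while the outliers move it by $O(\kappa\epsilon)$. The unknown factor $\kappa$ cancels, leaving a bias of order $\epsilon/T$. We therefore raise $T$ for as long as $\kappa(T)$ exceeds the sampling error.

Let $T_k=2^kc_0/\sigma$ and $\eta_k=C_1\sqrt{(d_\varrho+\log(k+1))/n}$. For $k=0,\dots,n$, perform two steps.

**Step 2.1 (spectral check).** Compute $\hat\kappa_k=\frac1m\sum_i\psi'(T_kr_i(\hat\beta_{k-1}))$. Leave the loop if $\hat\kappa_k<C_2\eta_k$.

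**Step 2.2 (refinement).** Obtain $\hat\beta_k$ by one of the following rules.

- *IHT version.* Starting from $b=\hat\beta_{k-1}$, repeat $\lceil64M^2\log n\rceil$ times
$$
b\leftarrow H\Big(b+\frac1{8MT_k\hat\kappa_k}\cdot\frac1m\sum_iZ_i^\top\psi(T_kr_i(b))\Big).
$$
- *Exhaustive version.* Over $Ks$-sparse $b$ with $T_k\|b-\hat\beta_{k-1}\|\le\rho$, minimize
$$
Q(b)=\sup_{v\in\mathcal B}\Big|\frac1m\sum_ih(Z_iv)\,\psi(T_kr_i(b))\Big|,\qquad h(x)=\max\{-1,\min\{x,1\}\}.
$$

Finally, select among the completed rounds by a rule of Goldenshluger–Lepski (2011) type. Put
$$
V_k=\frac{2C_3\eta_k}{T_k\hat\kappa_k},\qquad A_k=\max_{l\ge k}\big(\|\hat\beta_k-\hat\beta_l\|-V_l\big)_+,
$$
and output $\tilde\beta=\hat\beta_{\hat k}$, where $\hat k$ minimizes $A_k+V_k$.

The IHT version uses one linear program and $O(n\log n)$ thresholded gradient steps. Below, $\epsilon_\star$ means $\bar\epsilon$ for this version and $\epsilon$ for the exhaustive version.

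## 3 Theoretical Guarantees

**Assumption 1 (Sub-Gaussian design).** The rows $X_i$ are i.i.d. and centered. For some $M\ge1$, every unit vector $v$ satisfies $\mathbf E(X_iv)^2\ge1/M$ and $\mathbf Ee^{tX_iv}\le e^{Mt^2/2}$ for all $t$.

**Assumption 2 (Noise and adversary).** The $\xi_i$ are i.i.d. with law $F\in\mathcal F(W_0,\sigma)$, and $\xi$ is independent of $(X,\theta^*)$. The vector $\theta^*$ is any $o$-sparse, possibly randomized, function of $X$.

**Proposition 1 (Design regularity).** There are $C,b_0>0$, depending only on $M$, with the following property. Under Assumption 1, if $n\ge CKd_\varrho$, then with probability at least $1-\varrho/3$, for all $v,w\in\mathcal B$, $\iota\in(0,1]$ and $I\subset[m]$ with $|I|\le\iota m$,
$$
M^{-1}\|v\|^2\le\tfrac1m\|Zv\|^2\le4M\|v\|^2, \tag{3.1}
$$
$$
\tfrac1m\textstyle\sum_{i\in I}(Z_iv)^2\le C\{Kd_\varrho/n+\iota\log(e/\iota)\}, \tag{3.2}
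$$
$$
\tfrac1m\textstyle\sum_i(1+|Z_iv|)^2\min\{1,(Z_iw)^2\}\le C\{\|w\|^{1/2}+Kd_\varrho/n\}, \tag{3.3}
$$
$$
\tfrac1m\textstyle\sum_i\min\{|Z_iv|,(Z_iv)^2\}\ge b_0\quad\text{if }\|v\|=1. \tag{3.4}
$$

The first two bounds are the isometry and incoherence properties used by Liu and Yang, with sharper logarithms.

### 3.1 Property of the two-stage estimation

**Theorem 1 (Noise-adaptive estimation).** Let Assumptions 1 and 2 hold, with $n\ge Cd_\varrho$ and $\epsilon\le c$. Call $k\in\{0,\dots,n\}$ *eligible* if $\kappa(T_j)\ge2C_2\eta_j$ for all $j\le k$. Then $0$ is eligible, and with probability at least $1-\varrho$,
$$
\|\tilde\beta-\beta^*\|\le C\min_{k\text{ eligible}}\frac1{T_k}\Big(\epsilon_\star+\frac{\eta_k}{\kappa(T_k)}\Big).
$$

The next result converts a tail bound into a lower bound on $\kappa$.

**Proposition 2 (Uncertainty principle).** There is an absolute constant $c_*\in(0,1)$ such that, for every tail profile $W$, every $F\in\mathcal F(W,\sigma)$ and every $L\ge1$,
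$$
\kappa(T)\ge e^{-L}\qquad\text{whenever }0<\sigma T\le c_*\Lambda_W(L).
$$

**Theorem 2 (Rates under a tail bound).** On the event of Theorem 1, every tail profile $W$ with $F\in\mathcal F(W,\sigma)$ satisfies
$$
\|\tilde\beta-\beta^*\|\le C\sigma\left(\sqrt{\frac{d_\varrho}n}+\frac{\epsilon_\star}{\Lambda_W(\log(e+n\epsilon_\star^2/d_\varrho))}\right).
$$

**Remark 1 (Sub-Gaussian noise).** Every $\sigma$-sub-Gaussian law lies in $\mathcal F(x^2,2\sigma)$. For fixed $\varrho$, the contamination term of the IHT version is then at most
$$
C\sigma\epsilon\sqrt{\frac{\log(e/\epsilon)}{\log(e+n\epsilon^2/d)}},
$$
compared with $\sigma\epsilon\log n$ in Liu and Yang. It tends to zero at fixed $\epsilon$ as soon as $d/n\to0$.

### 3.2 Contamination up to one half

Fractions near $1/2$ require a design that does not concentrate near hyperplanes. Gaussian designs satisfy the next assumption.

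**Assumption 3 (Bounded marginals).** For every unit vector $v$, the variable $X_iv$ has a density bounded by $M$.

**Theorem 3 (Any minority of outliers).** Let Assumptions 1–3 hold with $F\in\mathcal F(W,\sigma)$ and $\epsilon\le1/2-\alpha$, where $\alpha>0$. There are a constant $C_\alpha=C(M,\alpha)$ and an estimator $\check\beta$, which uses neither $F$ nor $W$, such that for $n\ge C_\alpha d_\varrho$, with probability at least $1-\varrho$,
$$
\|\check\beta-\beta^*\|\le\frac{C_\alpha\sigma}{\Lambda_W(\log(en/d_\varrho))}.
$$

The difficulty is that two explanations of the data may use different noise laws, and neither characteristic function need dominate the other. The proof uses Ramsey's theorem to find a difference set of frequencies on which one does.

### 3.3 Minimax lower bounds

**Theorem 4 (Estimation and selection lower bounds).** Let Assumption 1 hold and $d\le n$. Put $L^\circ=\log(e+n\epsilon^2/d)$ if $W$ is doubling, and $L^\circ=\log(en/d)$ otherwise. Let
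$$
r^\circ=\sigma\Big(\sqrt{d/n}+\frac{\epsilon}{\Lambda_W(L^\circ)}\Big).
$$
There is a symmetric $F\in\mathcal F(W,\sigma)$ such that
$$
\inf_{\hat\beta}\sup_{\beta^*,\theta^*}\mathbf P\big(\|\hat\beta-\beta^*\|\ge cr^\circ\big)\ge\tfrac15,
$$
where the supremum is over $s$-sparse $\beta^*$ and adversaries obeying Assumption 2. If $p\ge4s$, then also
$$
\inf_{\hat S}\sup_{\beta^*,\theta^*}\mathbf P\big(|\hat S\triangle S^*|>s/4\big)\ge\tfrac15,
$$
where now $\beta^*$ has $s$ nonzero entries, each at least $cr^\circ/\sqrt s$. The constant $c$ depends only on $M$ and, in the doubling case, on $D$.

Fix the design law. Let $\mathcal R$ be the infimum of all $r$ for which some estimator has $\mathbf P(\|\hat\beta-\beta^*\|>r)\le1/10$ for every $s$-sparse $\beta^*$, every adversary and every $F\in\mathcal F(W,\sigma)$.

**Corollary 1 (Minimax rate).** Let Assumption 1 hold and $n\ge Cd$. Suppose that $\epsilon\le c$, or that Assumption 3 holds and $\epsilon\le1/2-\alpha$. If $W$ is doubling, or if $\epsilon\ge(d/n)^{a_0}$ with $a_0<1/2$, then
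$$
\mathcal R\asymp\sigma\left(\sqrt{\frac dn}+\frac{\epsilon}{\Lambda_W(\log(e+n\epsilon^2/d))}\right).
$$
The constants depend only on $M$ and, where they are used, on $\alpha$, $D$ and $a_0$.

**Corollary 2 (Consistency dichotomy).** Let Assumptions 1 and 3 hold. Fix $\sigma$ and any tail profile $W$, and let $d/n\to0$ and $o/n\to\epsilon_0\in(0,1/2)$. Then
$$
\mathcal R\to0\quad\Longleftrightarrow\quad\int_1^\infty\frac{W(x)}{x^2}\,dx=\infty .
$$

**Corollary 3 (Signal threshold).** In the setting of Corollary 1, let $p\ge4s$, and let $\beta^*$ have $s$ nonzero entries of modulus at least $a$. Some selector has $|\hat S\triangle S^*|\le16\mathcal R^2/a^2$ with probability at least $9/10$. If $a\le c\mathcal R/\sqrt s$, no selector guarantees $|\hat S\triangle S^*|\le s/4$ with that probability.

## 4 Discussion

### 4.1 Relationship with heavy-tailed regression

For i.i.d. noise independent of a centered design, the tails do not affect the term $\sigma\sqrt{d/n}$. They act only on the contamination term. Heavy tails allow the noise to be band-limited, and such noise erases the high frequencies that separate a small change in $\beta^*$ from sparse shifts. Light tails forbid this.

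Theorem 4 uses a single noise law. In the minimax sense, not knowing the noise law therefore costs only a constant factor.

### 4.2 Limitations and future directions

Our upper bounds use both the common law of the noise variables and their independence from $\theta^*$. The slower bounds in earlier work remain the relevant ones when either fails.

Three questions remain open. The estimators attaining the exact rate for vanishing $\epsilon$, or for $\epsilon$ near $1/2$, are not efficient, and we do not know whether they can be made so. For non-doubling $W$, the bounds need not match when $\epsilon$ is slightly above $\sqrt{d/n}$. Finally, the algorithm takes $s$ and $\sigma$ as inputs, and its constants have not been optimized or tested numerically.

## A Proof of Proposition 1

We use Theorem 5.39 of Vershynin (2010). If an $N\times k$ matrix $A$ has independent isotropic sub-Gaussian rows, then with probability at least $1-2e^{-t^2}$ all unit vectors $v$ satisfy $|\|Av\|-\sqrt N|\le C(\sqrt k+t)$.

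The covariance of $Z_i$ has eigenvalues in $[2/M,2M]$. There are at most $e^{3Kd}$ sets $S$ of size $\min(3Ks,p)$. Apply the theorem to the whitened matrices $Z_{\cdot,S}$ with $t^2=3Kd+\log(12/\varrho)$. Apply it also to each whitened $Z_{I,S}$, adding $2|I|\log(em/|I|)$ to $t^2$. A union bound gives (3.1) and (3.2).

For (3.3), let $\delta=\|w\|>0$ and $I=\{i:(Z_iw)^2>4M\delta\}$. By (3.1), $|I|\le\delta m$. The indices outside $I$ contribute at most $4M\delta(2+8M)$. By (3.2), those in $I$ contribute at most $2\delta+C\{Kd_\varrho/n+\delta\log(e/\delta)\}$.

For (3.4), take $w=av$ in (3.3), with $a=a(M)\le1$ small. The indices with $|Z_iv|\ge1/a$ then contribute at most $1/(2M)$ to $\|Zv\|^2/m$. For $|x|<1/a$ we have $\min\{|x|,x^2\}\ge ax^2$. So $b_0=a/(2M)$ works. ∎

## B Proof of Theorem 1

### B.1 Preliminary

Condition on $(X,\theta^*)$ in the event of Proposition 1. After $b_0$, the constants are chosen in the order $K,\rho,c_0,C_1,C_3,C_2$, to meet the requirements below. Then $\epsilon$ and $d_\varrho/n$ are taken small enough.

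We require $c_0\le c_*$. Proposition 2, proved independently in Appendix C, then gives $\kappa(T_0)\ge1/e$, so $0$ is eligible.

**Lemma 1 (Uniform deviations).** With probability at least $1-\varrho/3$, for all $k\le n$, all $v,w\in\mathcal B$ and all $(\chi,\Psi)\in\{(1,\psi'),(h,\psi),(\mathrm{id},\psi)\}$, the average
$$
\frac1m\sum_i\chi(Z_iv)\,\Psi(Z_iw+T_k\gamma_i+T_k\zeta_i)
$$
is within $\eta_k$ of its conditional mean.

*Proof.* Fix $k$, the pair $(\chi,\Psi)$, and the supports of $v$ and $w$. Let $d'=d_\varrho+\log(k+1)\le n$. Replacing $(v,w)$ by $(v',w')$ changes the $i$th summand by at most
$$
|Z_i(v-v')|+2(1+|Z_iv|)\min\{1,|Z_i(w-w')|\}. \tag{B.1}
$$
Let $J\ge0$ be minimal with $2^{-J}\le\sqrt{d'/n}$. For $j\le J$, take a $16^{-j}$-net of the pairs $(v,w)$, of log-cardinality at most $Cd'(j+1)$. Join each pair to its nearest net point at each level.

By (3.1) and (3.3), the root mean square of (B.1) is at most $C2^{-j}$ for a link between levels $j-1$ and $j$. At level $0$, the bounds $1+|Z_iv|$ on the summands have root mean square at most $C$.

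Hoeffding's inequality and a union bound now control all centered terms at level $j$ by $C2^{-j}\sqrt{d'(j+1)/n}$. The failure probability is at most $e^{-C'd'(j+1)}$, where $C'$ can be made arbitrarily large. The remainder after level $J$ is deterministically at most $C2^{-J}$.

Sum over $j$. Then take a union bound over the at most $e^{6Kd}$ pairs of supports, the three choices of $(\chi,\Psi)$, and $k$. ∎

We also need a thresholding inequality, in the spirit of Jain, Tewari and Kar (2014). Let $\hat S$ be the set retained by $H(b)$. Each entry on $S^*\setminus\hat S$ is no larger in modulus than each entry on $\hat S\setminus S^*$. Hence $\|b_{S^*\setminus\hat S}\|^2\le\|b_{\hat S\setminus S^*}\|^2/(K-1)$, and
$$
\|H(b)-\beta^*\|\le\big(1+(K-1)^{-1/2}\big)\|(b-\beta^*)_{\hat S\cup S^*}\|. \tag{B.2}
$$

### B.2 The first stage

The argument follows Karmalkar and Price (2019). Put $\iota=b_0^2/(64M)$ and $q=8\sigma/\iota$, so that $\mathbf P(|\zeta_i|>q)\le\iota/4$. By Hoeffding's inequality, $I=O\cup\{i:|\zeta_i|>q\}$ has at most $\iota m$ elements with probability at least $1-\varrho/3$.

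Let $\mathcal N(v)=\frac1m(\|(Zv)_{I^c}\|_1-\|(Zv)_I\|_1)$. By (3.1), (3.4) and Cauchy–Schwarz, $\mathcal N(v)\ge b_0\|v\|/2$ for all $3Ks$-sparse $v$.

Write $\Delta=\hat b-\beta^*$ and $u=\|\Delta_{(S^*)^c}\|_1/\sqrt s$. Optimality of $\hat b$ gives
$$
\mathcal N(\Delta)\le2q+\tfrac{b_0}4(\|\Delta_{S^*}\|-u).
$$
Let $\Delta_0$ consist of the entries on $S^*$ and the $Ks$ largest other entries. Split the rest into consecutive blocks of size $Ks$, in decreasing order of modulus. The norms of these blocks sum to at most $u/\sqrt K$. For $K\ge256M/b_0^2$, (3.1) gives
$$
\mathcal N(\Delta)\ge\tfrac{b_0}2\|\Delta_0\|-2\sqrt{M/K}\,u\ge\tfrac{b_0}2\|\Delta_0\|-\tfrac{b_0}8u .
$$
Therefore $\|\Delta\|\le\|\Delta_0\|+u\le16q/b_0$. By (B.2), $T_0\|\hat\beta_{-1}-\beta^*\|\le\rho$ if $c_0$ is small.

### B.3 Induction over frequencies

Assume $T_k\|\hat\beta_{k-1}-\beta^*\|\le\rho$, where $\rho\le1/2$. Drop the index $k$ from $T,\eta,\hat\kappa$, and put $\kappa=\kappa(T)$. To each $b$ associate $w=T(\beta^*-b)$, so that $Tr_i(b)=Z_iw+T\gamma_i+T\zeta_i$.

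**Spectral check.** Lemma 1, (2.1) and (3.1) give
$$
|\hat\kappa-\kappa|\le\eta+\kappa(4\sqrt M\rho+6\epsilon)\le\eta+\kappa/8 .
$$
Take $C_2\ge8$. If $\kappa\ge2C_2\eta$, the check is passed. Whenever it is passed, $\kappa/\hat\kappa\in[1/2,2]$ and $\eta/\kappa\le2/C_2$.

We claim that in this case
$$
T\|\hat\beta_k-\beta^*\|\le C_3(\epsilon_\star+\eta/\kappa). \tag{B.3}
$$
For large $C_2$ and small $\epsilon$, the right side is at most $\rho/2$. Since $T_{k+1}=2T_k$, the claim closes the induction.

**Exhaustive version.** The vector $\beta^*$ is feasible, and $Q(\beta^*)\le\eta+3\epsilon\kappa$. Any feasible $b\ne\beta^*$ has $\|w\|\le2\rho$. Take $v=w/\|w\|$ and use $|g(x)-\kappa x|\le\kappa x^2$, (3.1) and (3.4). This gives
$$
Q(b)\ge\kappa\|w\|(b_0-8M\rho)-6\epsilon\kappa-\eta .
$$
For $\rho\le b_0/(16M)$, the minimizer therefore has $\|w\|\le(2/b_0)(9\epsilon+2\eta/\kappa)$.

**IHT version.** Suppose the current iterate has $\|w\|\le\rho$. Before thresholding, the update replaces $w$ by
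$$
\tilde w=w-\frac\mu{\kappa m}\sum_iZ_i^\top\psi(Tr_i(b)),\qquad \mu=\frac{\kappa}{8M\hat\kappa}\in\Big[\frac1{16M},\frac1{4M}\Big].
$$
Let $S$ be the union of $S^*$, the support of $b$ and the newly retained set. Let $v$ be a unit vector supported on $S$, so $v\in\mathcal B$. By Lemma 1 and the bound $|g(x)-\kappa x|\le2\kappa|x|\min\{1,|x|\}$,
$$
|v^\top\tilde w|\le\Big|v^\top\Big(I_p-\frac\mu mZ^\top Z\Big)w\Big|+\frac{2\mu}m\sum_i|Z_iv||Z_iw|\min\{1,|Z_iw|\}+\frac{2\mu}m\sum_{i\in O}|Z_iv|+\frac{\mu\eta}\kappa .
$$
Put $a=1/(64M^2)$. The first three terms are bounded as follows.

- The first is at most $(1-4a)\|w\|$, by (3.1).
- The second is at most $C\|w\|(\sqrt\rho+Kd_\varrho/n)^{1/2}\le2a\|w\|$, by Cauchy–Schwarz, (3.1) and (3.3).
- The third is at most $C(\bar\epsilon+\eta)$, by Cauchy–Schwarz and (3.2).

Choose $K$ with $(K-1)^{-1/2}\le a$. Since $\kappa\le1$, (B.2) shows that the next iterate satisfies
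$$
\|w^+\|\le(1-a)\|w\|+C'(\bar\epsilon+\eta/\kappa).
$$
Take $C_3\ge1+C'/a$. The last term is then at most $a\rho$, so the bound $\|w\|\le\rho$ persists. After $\lceil a^{-1}\log n\rceil$ steps, the initial error contributes at most $1/n\le\eta$. This proves (B.3).

### B.4 Selection of the round

Put $B_k=C_3\epsilon_\star/T_k$, which decreases in $k$. By (B.3), each completed round has error at most $B_k+V_k$. Hence $A_k\le2B_k+V_k$, and so $A_{\hat k}+V_{\hat k}\le2(B_k+V_k)$.

If $\hat k\le k$, the error of $\tilde\beta$ is at most $A_{\hat k}+V_k+(B_k+V_k)$. If $\hat k>k$, it is at most $B_k+V_{\hat k}$. Both are at most $4(B_k+V_k)$. Every eligible round is completed and has $V_k\le4C_3\eta_k/(T_k\kappa(T_k))$. ∎

## C Proofs of Proposition 2 and Theorem 2

### C.1 The uncertainty principle

Take $\sigma=1$. Let $\zeta=\xi_1-\xi_2$ and $f=|\varphi|^2$, so that $\mathbf P(|\zeta|>2y)\le2e^{-W(y)}$ for $y\ge1$. For $|t|\le1/20$,
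$$
1-f(t)=\mathbf E(1-\cos t\zeta)\le2\mathbf P(|\zeta|>12)+72t^2\le\tfrac2{3e}+0.18<\tfrac12 .
$$
Suppose that $\kappa(T)<e^{-L}$. The last display forces $T>1/40$. It suffices to show that $\Lambda_W(L)\le CT$ for an absolute constant $C$.

**Step 1: the low-frequency part decays.** Define the even entire function
$$
U(z)=\int_{-T}^Tf(t)e^{\mathrm itz}dt .
$$
For $N\ge1$, let $\chi_N$ be the indicator of $[-3T/2,3T/2]$ convolved with $N$ uniform densities on $[-T/(2N),T/(2N)]$. It takes values in $[0,1]$, equals one on $[-T,T]$, and vanishes outside $[-2T,2T]$. Its transform $k_N(x)=\int\chi_N(t)e^{\mathrm itx}dt$ satisfies
$$
|k_N(x)|\le3T\min\Big\{1,\Big(\frac{2N}{T|x|}\Big)^N\Big\},\qquad |U(x)-\mathbf Ek_N(x+\zeta)|\le2T\kappa(T).
$$
Given $y\ge1$, take $x=4y$ and $N=\lfloor Ty/e\rfloor$, and split according to whether $|\zeta|\le2y$. This gives
$$
|U(4y)|\le T\big(2e^{-L}+6e^{-W(y)}+3e^{1-Ty/e}\big)\le17Te^{-\lambda(y)/e},\qquad \lambda(y):=\min\{Ty,W(y),L\}.
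$$
If $N=0$, the same bound follows from $|U(4y)|\le2T$.

**Step 2: the decay is limited.** The function $G(z)=e^{4\mathrm iTz}U(4z)/(17T)$ is entire and bounded by one on the closed upper half-plane. Since $f\ge0$,
$$
U(4\mathrm i)=\int_{-T}^Tf(t)\cosh(4t)\,dt\ge\tfrac1{40}.
$$
The Poisson–Jensen inequality for bounded analytic functions yields
$$
-4T-\log(680T)\le\log|G(\mathrm i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|G(y)|}{1+y^2}dy\le-\frac1{\pi e}\int_1^\infty\frac{\lambda(y)}{y^2}dy .
$$
Thus $\int_1^\infty\lambda(y)y^{-2}dy\le C_0T$ for an absolute constant $C_0$.

**Step 3: removing the term $Ty$.** Put $A=e^{C_0+1}$. Suppose that $W(y_0)\wedge L>ATy_0$ for some $y_0\ge1$. By monotonicity, $\lambda(y)=Ty$ on $[y_0,Ay_0]$. This interval alone contributes $(C_0+1)T$ to the integral, a contradiction.

Hence $W\wedge L\le A\lambda$ on $[1,\infty)$, and $\Lambda_W(L)\le AC_0T$. ∎

### C.2 Proof of Theorem 2

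Let $r=\sqrt{d_\varrho/n}$ and $L=\log(e+\epsilon_\star^2/r^2)$. If $L\le4$, then $\epsilon_\star\le e^2r$, and the choice $k=0$ gives error at most $C\sigma r$.

Otherwise, let $k\ge0$ be the largest integer with $\sigma T_k\le c_*\Lambda_W(L/4)$. Then $2^k\le CL$, so $k\le n$ and $\eta_k\le Cre^{L/4}$. By Proposition 2, all $j\le k$ satisfy
$$
\eta_j/\kappa(T_j)\le Cre^{L/2}\le C'\epsilon_\star .
$$
For small $\epsilon$, the index $k$ is therefore eligible. Theorem 1 bounds the error by $C\epsilon_\star/T_k\le C'\sigma\epsilon_\star/\Lambda_W(L)$. ∎

## D Proof of Theorem 3

Take $\sigma=1$ and $L=\frac14\log(n/d_\varrho)$, so that $\sqrt{d_\varrho/n}=e^{-2L}$. In this section constants depend on $(M,\alpha)$, and $L$ is large.

With probability at least $1-\varrho/3$, every $2s$-sparse unit vector $v$ satisfies
$$
\|Xv\|^2\le2Mn,\qquad \sup_x\Big|\tfrac1n\#\{i:X_iv\le x\}-\mathbf P(X_1v\le x)\Big|\le Ce^{-2L}. \tag{D.1}
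$$
The first bound is proved as in Appendix A. The second is the Vapnik–Chervonenkis bound for halfspaces, with a union bound over supports. Condition on $(X,\theta^*)$ in this event.

### D.1 The estimator

Put $q=2/\alpha$ and $R_0=8qM/\alpha$. Consider triples $(\beta,\mu,\varphi')$, where $\beta$ is $s$-sparse, $\mu\in\mathbb R^n$ has $\|\mu-X\beta\|_0\le(1/2-\alpha)n$, and $\varphi'$ is a characteristic function. Define
$$
\mathrm{err}(t)=\sup_{\|b\|_0\le s,\ \|b-\beta\|\le R_0}\Big|\frac1n\sum_i\big(e^{\mathrm itY_i}-\varphi'(t)e^{\mathrm it\mu_i}\big)e^{-\mathrm itX_ib}\Big| .
$$
Call the triple *admissible* if
$$
\#\{i:|Y_i-\mu_i|>q\}\le\alpha n/2\quad\text{and}\quad\int_0^L\mathrm{err}(t)\,dt\le C_4L^2e^{-2L}.
$$
Let $\check\beta$ be the first component of any admissible triple, or zero if there is none.

For large $C_4$, the true triple $(\beta^*,X\beta^*+\sqrt n\theta^*,\varphi)$ is admissible with probability at least $1-2\varrho/3$. The first condition follows from $\mathbf P(|\xi_i|>q)\le\alpha/4$ and Hoeffding's inequality.

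For the second, apply symmetrization and contraction to the real and imaginary parts. With independent random signs $\varsigma_i$, and $v$ ranging over $2s$-sparse unit vectors,
$$
\mathbf E\,\mathrm{err}(t)\le\frac C{\sqrt n}+CtR_0\,\mathbf E\sup_v\Big|\frac1n\sum_i\varsigma_iX_iv\Big|\le C(1+t)e^{-2L}.
$$
The last step uses (D.1) and a $1/2$-net on each support. Changing one $\xi_i$ changes the integral by at most $2L/n$, so McDiarmid's inequality gives the second condition.

Now compare the true triple with any admissible one. Label them $1$ and $2$, and put $\Delta=\beta^{(2)}-\beta^{(1)}$. At least $\alpha n$ indices are unshifted in both triples and have both residuals at most $q$. These indices satisfy $|X_i\Delta|\le2q$. If $\Delta\ne0$, Assumption 3 and (D.1) give $\alpha\le4qM/\|\Delta\|+\alpha/2$. Hence $\|\Delta\|\le R_0$.

Set $A_l(t,b)=\frac1n\sum_i\exp\{\mathrm it(\mu_i^{(l)}-X_ib)\}$ and $E=\mathrm{err}_1+\mathrm{err}_2$. It follows that
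$$
|\varphi_1(t)A_1(t,b)-\varphi_2(t)A_2(t,b)|\le E(|t|)\qquad\text{for }b\in\{\beta^{(1)},\beta^{(2)}\}. \tag{D.2}
$$

### D.2 An arithmetic progression of good frequencies

Choose $a$ with $M/a^2\le\alpha/3$. Then choose an integer $J$ with $M(2a+2\pi)/\sqrt J\le\alpha/3$, and put $R=4^J$.

The variable $\sum_{j\le R}j\xi_j$ has characteristic function $\prod_{j\le R}\varphi(jt)$. By a union bound, its law lies in $\mathcal F(\tilde W,R^4)$, where $\tilde W(x)=W(R^2x)-\log R$. This is a tail profile, and $\tilde W\ge W/2$.

Let $T=c_*\Lambda_W(L)/(2R^4)$, so that $T\ge c$ and $2RT\le L$. Proposition 2 and admissibility give
$$
\int_T^{2T}\prod_{j\le R}|\varphi(jt)|^2dt\ge Te^{-L},\qquad \int_T^{2T}\sum_{j\le R}E(jt)\,dt\le2RC_4L^2e^{-2L}<\frac\alpha2Te^{-L}.
$$
Since $|\varphi|\le1$, some $t\in[T,2T]$ satisfies
$$
E(jt)<\frac\alpha2\max\{|\varphi_1(jt)|,|\varphi_2(jt)|\}\qquad\text{for all }1\le j\le R. \tag{D.3}
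$$

### D.3 The Ramsey argument

Color each pair $\{j,j'\}\subset[R]$ according to which of $|\varphi_1|$ and $|\varphi_2|$ is larger at $(j-j')t$, breaking ties arbitrarily. Since $R=4^J$, Ramsey's theorem gives a monochromatic set $\mathcal J$ of size $J$. Both (D.2) and (D.3) are symmetric in the labels, so assume that $|\varphi_1|$ is the larger on this set.

Divide (D.2) by $\varphi_1$. For $j,j'\in\mathcal J$, we obtain numbers $\rho_{jj'}$ of modulus at most one, with $\rho_{jj}=1$, such that
$$
\big|A_1((j-j')t,\beta^{(1)})-\rho_{jj'}A_2((j-j')t,\beta^{(1)})\big|\le\alpha/2 .
$$
Average over $\mathcal J^2$. The first terms average to
$$
\frac1n\sum_i\Big|\frac1J\sum_{j\in\mathcal J}e^{\mathrm ijt(\mu_i^{(1)}-X_i\beta^{(1)})}\Big|^2\ge\frac12+\alpha .
$$
Let $G(x)=J^{-2}\sum_{j,j'}\rho_{jj'}e^{\mathrm i(j-j')x}$, so $|G|\le1$. The average of the second terms has modulus at most $\frac12-\alpha+\frac1n\sum_i|G(tX_i\Delta)|$. Therefore
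$$
\frac1n\sum_i|G(tX_i\Delta)|\ge\frac{3\alpha}2. \tag{D.4}
$$

By Parseval's identity for each fixed $j'$, the mean of $|G|$ over a period is at most $J^{-1/2}$. Also $|G'|\le R$.

Suppose that $\omega:=t\|\Delta\|\ge1$, and note that $\omega\le LR_0$. The function equal to $|G(\omega x)|$ on $[-a,a]$ and to one elsewhere has total variation at most $2+2aR\omega$. By (D.1) and Assumption 3, the left side of (D.4) is at most
$$
\frac M{a^2}+\frac{M(2a+2\pi)}{\sqrt J}+C(2+2aR\omega)e^{-2L}\le\alpha .
$$
This contradicts (D.4). Hence $\|\Delta\|<1/T\le C/\Lambda_W(L)$. The theorem follows because $\log(en/d_\varrho)\le5L$. ∎

## E Proof of the minimax lower bounds

Take $\sigma=1$.

### E.1 Reduction to testing

We use the Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10). If $p\ge4s$, there are at least $e^{0.233s\log(p/s)}$ binary vectors of weight $s$ with pairwise Hamming distances above $s/2$. If $p<4s$, use at least $e^{s/8}$ sign vectors on $s$ coordinates, with distances above $s/4$.

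Dividing by $\sqrt s$ gives a set $V$ of $s$-sparse unit vectors with pairwise distances at least $1/\sqrt2$. It has $|V|\ge2$ and $\log|V|\ge c_Vd$, where $c_V\in(0,1)$ is absolute.

Let $P_v$ be a law of the data in the model with $\beta^*=\delta v$. Suppose there are laws $\bar P_v$ and $P_\circ$ such that, for all events $E$,
$$
1+\chi^2(\bar P_v\|P_\circ)\le|V|^{1/10},\qquad P_v(E)\le|V|^{1/10}\bar P_v(E)+0.01. \tag{E.1}
$$
For disjoint events $E_v$, Cauchy–Schwarz gives
$$
\frac1{|V|}\sum_vP_v(E_v)\le\frac{|V|^{0.15}}{|V|}\sum_v\sqrt{P_\circ(E_v)}+0.01\le2^{-0.35}+0.01<\frac45 .
$$
The events $\{\|\hat\beta-\delta v\|<\delta/3\}$ are disjoint. When $p\ge4s$, so are the events $\{|\hat S\triangle\operatorname{supp}v|\le s/4\}$. It therefore suffices to establish (E.1) for $\delta=c\sqrt{d/n}$ and for $\delta\ge c\epsilon/\Lambda_W(L^\circ)$, and to use the construction with the larger $\delta$.

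**The uncontaminated term.** Take $\theta^*=0$ and the noise density $f(x)\propto(1-x^2)_+^2$, which lies in every class $\mathcal F(W,1)$. For $\delta\le1/2$, let $f_\circ=(1-\delta^2)f+\delta^2/(\pi(1+x^2))$. Since $f'^2\le Cf$ and $f'$ is Lipschitz, a first-order expansion on $|x|\le1+|z|$ gives
$$
\chi^2(f(\cdot-z)\|f_\circ)\le C\{z^2+\delta^{-2}z^4(1+|z|)^3+\delta^2\}.
$$
At $z=\delta X_iv$, the mean of the right side is at most $C\delta^2$. So (E.1) holds for $\delta=c\sqrt{d/n}$ and $\bar P_v=P_v$, where under $P_\circ$ the responses are i.i.d. from $f_\circ$ and independent of $X$.

### E.2 A nearly band-limited noise law

**Lemma 2.** For every integer $N\ge2$, there are $0<\tau\le C\Lambda_W(N)$ and a smooth positive even density $f$ such that
$$
\int\frac{\mathcal D(x)^2}{f(x)}dx\le(C\tau)^{2N},\qquad \mathcal D(x):=\sup_{|y|\le N/\tau}|f^{(N)}(x+y)|. \tag{E.2}
$$
Conditioning $f$ on a suitable symmetric interval of probability at least $1-e^{-N}$ gives a law in $\mathcal F(W,1)$, and $C$ is absolute. If $W$ is doubling, we may also arrange that $f\in\mathcal F(W,1)$, with $C$ depending only on $D$.

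*Proof.* Fix a constant $B\ge20$. Let $x_j=\inf\{x\ge1:W(x)\ge j\}\le e^{j-1}$ and $\tau=B\sum_{j\le N}1/x_j$. Then
$$
\tau=B\int_1^\infty\frac{\#\{j\le N:x_j<x\}}{x^2}dx\le B\Lambda_W(N)\le BN,\qquad \frac N\tau\le\frac{x_N}B .
$$
Define an Ingham-type product and a damping factor by
$$
S(z)=\operatorname{sinc}(\tau z)\prod_{j\le N}\operatorname{sinc}(Bz/x_j),\qquad \omega(z)=\exp\{-BN(\cosh(z/x_N)-1)\}.
$$
Put $\gamma_0=B^{-2N}/(\tau x_N)$, $u=(S^2+\gamma_0)\omega$ and $f=u/\int u$.

*Normalization.* The function $S$ is the characteristic function of a symmetric variable bounded by $2\tau$. So $|S(z)|\le e^{2\tau|\operatorname{Im}z|}$, and $S(x)\ge1-2\tau|x|$ for real $x$. Since $\omega\ge1/2$ on $|x|\le1/(2\tau)$, we get $\int u\ge1/(6\tau)$.

*Tails.* We have $\int\omega\le\int\omega^{1/2}\le x_N$, and $\omega(x+y)\le\omega(x)\omega(y)$ for $x,y\ge0$. Fix $x\ge1$ and put $J=\lfloor W(x)\wedge N\rfloor\ge1$. For $|y|>x$, the first $J$ factors $\operatorname{sinc}(By/x_j)$ have modulus at most $1/B$. Using $\int\operatorname{sinc}^2(\tau y)dy=\pi/\tau$, we obtain
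$$
\int_{|y|>x}f\le6(\pi+1)B^{-2J}\omega(x)\le\tfrac12e^{-(W(x)\wedge N)}\omega(x). \tag{E.3}
$$
In particular, $[-x_N,x_N]$ has probability at least $1-e^{-N}$. Since $W<N$ on $[1,x_N)$, conditioning on this interval gives a law in $\mathcal F(W,1)$.

If $W$ is doubling, then $W(x_N)\le D^2N$. For large $B=B(D)$ and all $x\ge x_N$,
$$
W(x)\le D^3N(x/x_N)^{\log_2D}\le BN(\cosh(x/x_N)-1).
$$
So $\omega(x)\le e^{-W(x)}$ there, and (E.3) gives $f\in\mathcal F(W,1)$.

*Derivatives.* Let $x$ be real and $|z-x|\le2N/\tau\le x_N/10$. Then $\operatorname{Re}\cosh(z/x_N)\ge\frac34\cosh(x/x_N)$, so
$$
|u(z)|\le2e^{8N}e^{BN/4}\omega(x)^{3/4}.
$$
Cauchy's estimate on circles of radius $N/\tau$ gives $|u^{(N)}(x+y)|\le(C\tau)^N\omega(x)^{3/4}$ for $|y|\le N/\tau$. Since $u\ge\gamma_0\omega$, the integral in (E.2) is at most $6\tau(C\tau)^{2N}x_N/\gamma_0$. Each of $\tau$, $x_N$ and $1/\gamma_0$ is at most $C^N$, which proves (E.2). ∎

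### E.3 The adversary

As in Kotekal and Gao (2024), the adversary makes the low-order features of different hypotheses agree. Here the reference law must be the same for all $v\in V$ and all design points.

Let $\mathcal V$ be the de la Vallée Poussin kernel on the circle. It is an even trigonometric polynomial of degree at most $2N$, with $\|\mathcal V\|_1\le3$, and $\mathcal V*P=P$ for every trigonometric polynomial $P$ of degree at most $N$. Put
$$
\Omega(\phi)=\sup_{|a|\le1/N}\frac{|\mathcal V'(\phi-a)|}N+\sup_{|a|\le1/N}\frac{|\mathcal V''(\phi-a)|}{N^2}.
$$
For $P$ of degree at most $2N$, Bernstein's inequality gives $\|P'\|_1\le2N\|P\|_1$. Hence
$$
\int\sup_{|a|\le1/N}|P(\phi-a)|\,d\phi\le\|P\|_1+\tfrac2N\|P'\|_1\le5\|P\|_1 ,
$$
and so $\int\Omega\le90$.

Let $\upsilon=10^{-4}\epsilon$ and $\ell=c_1N/\tau$, with $c_1\in(0,1)$ to be chosen. For $z\in\mathbb R$, define a law $\pi_z$ on angles in $[-1/N,1/N]$.

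- If $|z|>\ell/(2N)$, it is the point mass at $0$.
- Otherwise let $a=\arcsin(z/\ell)$, so $|a|\le2|z|/\ell$. If $N|a|\le\upsilon$, it is the point mass at $a$.
- In the remaining case, it is the mean-zero law on $\{a,-\upsilon/(N^2a)\}$. Its second moment is $\upsilon/N^2$, and the second point has mass at most $N^2a^2/\upsilon$.

In every case, for all twice continuously differentiable $R$,
$$
\pi_z(\ell\sin\phi\ne z)\le\frac{4N^2z^2}{\ell^2\upsilon},\qquad
\Big|\int R\,d(\pi_z-\pi_0)\Big|\le\upsilon\Big(\frac{\sup|R'|}N+\frac{\sup|R''|}{N^2}\Big), \tag{E.4}
$$
where the suprema are over $[-1/N,1/N]$. In particular, $|\mathcal V*(\pi_z-\pi_0)|\le\upsilon\Omega$. Identifying densities with measures, we see that
$$
\nu_z=\frac{\pi_z-\mathcal V*(\pi_z-\pi_0)+\upsilon\Omega}{1+\upsilon\int\Omega}
$$
is a probability measure with $\nu_z\ge\pi_z/(1+90\upsilon)$.

Take
$$
\delta=\frac{\upsilon\ell}{N\sqrt M}\ge\frac{c\,c_1\epsilon}{\Lambda_W(N)},\qquad\beta^*=\delta v .
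$$
Given $X$, the adversary independently draws $\phi_i\sim\nu_{z_i}$, where $z_i=X_i\beta^*$, and sets $\sqrt n\theta_i^*=\ell\sin\phi_i-z_i$. By (E.4),
$$
\mathbf P(\theta_i^*\ne0)\le90\upsilon+\frac{4N^2M\delta^2}{\ell^2\upsilon}=94\upsilon\le\frac\epsilon{100}.
$$
By Markov's inequality, the budget $o$ is exceeded with probability at most $0.01$. In that event the adversary uses $\theta^*=0$ instead.

### E.4 Indistinguishability

Let $\bar P_v$ be the law of the data with the noise density $f$ of Lemma 2 and without this last correction. The pairs $(X_i,Y_i)$ are then i.i.d. Given $X_i$ with $z_i=z$, the response has density
$$
p_z(y)=\int f(y-\ell\sin\phi)\,d\nu_z(\phi),\qquad\text{and}\qquad p_0\ge f/2 .
$$

Fix $y$. Let $r(x)$ be the remainder of the degree $N-1$ Taylor polynomial of $x\mapsto f(y-x)$ at $0$, and put $R(\phi)=r(\ell\sin\phi)$. The polynomial part is reproduced by $\mathcal V$, so
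$$
\Big(1+\upsilon\int\Omega\Big)(p_z-p_0)(y)=\int(R-\mathcal V*R)\,d(\pi_z-\pi_0).
$$
For $|x|\le\ell$ and $j=1,2$, we have $|r^{(j)}(x)|\le\mathcal D(y)\ell^{N-j}/(N-j)!$. Hence $\|R^{(j)}\|_\infty\le N^j\mathcal D(y)\ell^N/N!$. By (E.4) and $\|\mathcal V\|_1\le3$,
$$
|p_z(y)-p_0(y)|\le8\upsilon\,\mathcal D(y)\frac{\ell^N}{N!}\le\epsilon\,\mathcal D(y)\Big(\frac{ec_1}\tau\Big)^N .
$$
For small $c_1$, (E.2) now gives, uniformly in $z$,
$$
\chi^2(p_z\|p_0)\le2\epsilon^2(Cec_1)^{2N}\le\frac{c_V}{10}\epsilon^2e^{-N}.
$$
Under $P_\circ$, let the responses be i.i.d. from $p_0$ and independent of $X$. The first part of (E.1) then holds whenever $e^N\ge n\epsilon^2/d$.

If $W$ is doubling, take $N=\lceil L^\circ\rceil+1$ and let $F$ have density $f$. Then $P_v(E)\le\bar P_v(E)+0.01$.

Otherwise take $N=\lceil\log(20n/(c_Vd))\rceil\le CL^\circ$, and let $F$ be the conditioned law of Lemma 2. Conditioning multiplies the joint noise density by at most $(1-e^{-N})^{-n}\le e^{2ne^{-N}}\le|V|^{1/10}$.

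In both cases (E.1) holds with $\delta\ge c\epsilon/\Lambda_W(L^\circ)$. This proves Theorem 4. ∎

## F Proofs of the corollaries

**Corollary 1.** Take $\varrho=1/10$, so that $d_\varrho\asymp d$. For $\epsilon\le c$, the upper bound is Theorem 2 for the exhaustive version. For $c<\epsilon\le1/2-\alpha$, it is Theorem 3. The lower bound is Theorem 4. In the non-doubling case, $\epsilon\ge(d/n)^{a_0}$ gives $\log(e+n\epsilon^2/d)\asymp\log(en/d)$. ∎

**Corollary 2.** By Corollary 1, $\mathcal R\asymp\sigma\{\sqrt{d/n}+1/\Lambda_W(\log(en/d))\}$. By monotone convergence, $\Lambda_W(L)\to\int_1^\infty W(x)x^{-2}dx$ as $L\to\infty$. ∎

**Corollary 3.** Take an estimator with error at most $2\mathcal R$ with probability at least $9/10$, and let $\hat S$ index its $s$ entries of largest modulus. Pair each missed index with a falsely selected one. The absolute errors in a pair sum to at least $a$, so their squares sum to at least $a^2/2$. Hence $|\hat S\triangle S^*|\le4\|\hat\beta-\beta^*\|^2/a^2$. The converse is the second part of Theorem 4, since $r^\circ\asymp\mathcal R$. ∎
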